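# Tikhonov Regularization of Banded Planar Blurs with Short Boundaries in Nearly Linear Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A deterministic method is established for the Tikhonov problem of restoring an $n\times n$ image. Let the point spread function have half-width $w$, with no assumption on its symmetry or on the zeros of its symbol. Let the data and the regularization parameter $\mu\ge2^{-b}$ be $b$-bit numbers, $b\ge\log_2(8n)$. Under zero, periodic, reflective or anti-reflective boundary conditions, the standard-form solution is computed with relative error $2^{-b}$ in $w^2n^2b^{O(1)}$ bit operations. The cost is therefore polylogarithmic in $1/\mu$. For fixed $w$, the same bound holds for arbitrary local boundary conditions, irregular domains and piecewise constant blurs, provided that there are $O(n)$ regions, each with boundedly many holes, of total perimeter $O(n)$. It also holds for nonsymmetric or indefinite systems of this structure whose inverse has norm at most $2^b$. The main tool is a fast summation theorem for the Green's function of an arbitrary positive definite stencil. The results are asymptotic, and the exponent of $b$ is not optimized.

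**Index Terms**—Tikhonov regularization, image restoration, boundary conditions, capacitance matrix, fast multipole method, bit complexity.

## I. Introduction

Recorded images are blurred and noisy, and restoring them is a standard ill-posed problem [11]. For an image with $N=n^2$ pixels, the model is

$$Af=g,\qquad A\in\mathbb R^{N\times N}.\tag{1}$$

The matrix $A$ is determined by the boundary conditions (BCs) and by a point spread function (PSF), which we take to be a $(2w+1)\times(2w+1)$ array. Tikhonov regularization replaces (1) by

$$\min_f\ \|Af-g\|^2+\mu^2\|Lf\|^2,\tag{2}$$

whose normal equation is

$$(A^TA+\mu^2L^TL)f=A^Tg.\tag{3}$$

The choice $L=I$ is called the standard form.

Many splitting iterations have been designed for (3). Bai et al. [2] introduced the Hermitian and skew-Hermitian splitting (HSS) method, and Lv et al. [18] adapted it to image restoration. Bai and Benzi [1] added a regularization matrix to the splitting. Cui et al. [4] combined these ideas in the special regularized HSS (SRHSS) method, whose spectral radius can be made arbitrarily small. Each SRHSS step solves a system with matrix $A^TA+cI$, for which [4] proposes the fast Fourier transform (FFT).

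The FFT diagonalizes this matrix under periodic BCs. For reflective and anti-reflective BCs, Ng et al. [21] and Serra-Capizzano [24] found fast transforms when the PSF is symmetric in each coordinate. These transforms do not apply to a general PSF with nonperiodic BCs, or to irregular domains. This leaves a basic question: can (3) be solved at nearly the cost of an FFT in those cases too, even when $\mu$ is very small?

The known approaches fall short for different reasons. For $L=I$ and $\|A\|\le1$, the standard bound for conjugate gradients is $O(1/\mu)$ steps per digit. Circulant preconditioning is not superlinear for multilevel matrices in general [25]. For fixed $w$, nested dissection [8], [16] takes $O(N^{3/2})$ arithmetic operations, or $N^{\omega/2+o(1)}$ with the matrix multiplication exponent $\omega$. Linear-cost direct solvers [10] and lattice multipole methods [9], [17] are available for elliptic stencils. They rely on a nonoscillatory Green's function, whereas the symbols of motion and defocus blurs vanish along curves.

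The closest result is the note [15], which states an $O(N\log^2N)$ bound for banded two-level Toeplitz systems by circulant embedding. It counts exact arithmetic operations, and it concerns exactly Toeplitz matrices on a rectangle. More generally, the capacitance matrix method [3], [22] reduces the problem to $O(n)$ boundary unknowns. A Krylov method solves the reduced system in $O(n)$ steps in exact arithmetic, but finite termination is lost under rounding [19]. Recently, Kelner [14] solved polynomially conditioned sparse systems of order $m$ in $\tilde O(m^2)$ bit operations, by perturbing the system and applying Dixon's lifting [6]. Applied directly to (3), this costs $\tilde O(N^2)$.

In this paper we answer the question for banded blurs whose boundaries and interfaces are short, in the sense of Definition 3.1. Suppose that $w$ is fixed, the data have $b\ge\log_2n$ bits, and the matrix in (3) has smallest eigenvalue at least $2^{-b}$. Then we obtain $b$ bits of the solution in $Nb^{O(1)}$ bit operations in the plane. In three dimensions, for boundaries of size $O(N^{2/3})$, the cost is $N^{4/3}b^{O(1)}$. These are the exponents that nested dissection would have if $\omega=2$.

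The new ingredient is Theorem 3.3. It applies the Green's function of any positive definite stencil on such a boundary in time nearly linear in the size of the boundary, however the symbol approaches zero. Its construction borrows diagonal translations from Rokhlin [23], the butterfly recurrence from Ying [27], and telescoping kernel splitting as in Jiang and Greengard [13]. An estimate on the complex zeros of the symbol makes these devices work for arbitrary stencils. We then combine the theorem with the capacitance reduction and Kelner's idea.

Section II recalls the earlier methods that we need. Section III presents the new method and proves its complexity bound. Section IV gives examples, and Section V concludes.

Throughout, the dimension $d\ge2$ is fixed, and implied constants may depend on it. We write $\|\cdot\|$ for the Euclidean and spectral norms. We write $|\cdot|$ for the maximum norm and for the distance it induces on a torus. A *$b$-bit number* is an integer multiple of $2^{-b}$ of modulus at most $2^b$.

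## II. Brief descriptions of the SRHSS, capacitance matrix and lifting methods

With the regularization matrix $Q=tI$, the second half-step of the SRHSS method is

$$[(1+\mu^2-t)I+A^TA]f^{(k+1)}=A^Tg+(1-t)f^{(k+\frac12)}.$$

The optimal choice in [4] is $t\to1$, and in that limit the half-step becomes (3) with $L=I$. The same matrix appears in the optimal limit for $Q=tI+A^TA$. Thus the cost of the method is decided by the cost of its inner system.

The capacitance matrix method [3] treats an invertible matrix of the form

$$K=C+JDJ^T,\tag{4}$$

where $C$ is easy to invert and $J$ consists of some columns of the identity. Put $G=J^TC^{-1}J$. Substituting $y=DJ^Tf$ shows that the solution of $Kf=h$ is given by

$$(I+DG)y=DJ^TC^{-1}h,\qquad f=C^{-1}(h-Jy).\tag{5}$$

The identity $C^{-1}-K^{-1}=C^{-1}JDJ^TK^{-1}$ yields

$$(I+DG)^{-1}=I-DJ^TK^{-1}J.\tag{6}$$

We use three standard facts about bit costs [7], [26].

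- An FFT of $m$ points, to $\beta\ge\log_2m$ bits, costs $m\beta^{O(1)}$ bit operations.
- The exact convolution of two $\beta$-bit arrays of side $O(w)$ costs $w^d\beta^{O(1)}$ when $\beta\ge\log_2w$.
- Suppose that a fraction has numerator and denominator of modulus at most $H$, and that its denominator is prime to an integer $R_0>2H^2$. Then its residue modulo $R_0$ determines it, and it can be recovered in time nearly linear in $\log R_0$. This is rational reconstruction.

The next lemma rests on the ideas of Dixon [6] and Kelner [14]. We include a proof because our matrix will be dense and available only through products.

**Lemma 2.1:** Let $M\in\mathbb R^{m\times m}$ and $r\in\mathbb R^m$ have $\beta$-bit entries, with $m\le2^\beta$ and $\|M^{-1}\|\le2^\beta$. Then $y=M^{-1}r$ can be computed with error at most $2^{-\beta}$ using $4m+1$ exact products of $M$ with $O(\beta)$-bit vectors and $m^2\beta^{O(1)}$ further bit operations.

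**Proof.** The arrays $M_0=2^\beta M$ and $r_0=2^\beta r$ are integral. They satisfy $\|M_0\|,\|r_0\|\le2^{3\beta}$ and $\|M_0^{-1}\|\le1$. Put

$$R=2^{4\beta+2},\qquad M_1=I+RM_0,\qquad z=M_1^{-1}Rr_0.$$

Since $z-y=-R^{-1}(R^{-1}I+M_0)^{-1}y$, we have $\|z-y\|\le2\|y\|/R\le2^{-\beta-1}$. It suffices to find $z$ exactly and round it.

Starting from $u^{(0)}=Rr_0$, let $v^{(k)}\in\{0,\dots,R-1\}^m$ be the residue of $u^{(k)}$ modulo $R$, and set

$$u^{(k+1)}=(u^{(k)}-v^{(k)})/R-M_0v^{(k)}.\tag{7}$$

These vectors are integral. By induction $|u^{(k)}|\le R^2$, because $R+1+2^{3\beta}R\le R^2$. Equation (7) says that $u^{(k)}=M_1v^{(k)}+Ru^{(k+1)}$. Hence

$$M_1\sum_{k=0}^{4m}R^kv^{(k)}\equiv Rr_0\pmod{R^{4m+1}}.$$

As $\det M_1\equiv1\pmod R$, the sum is the residue of $z$ modulo $R^{4m+1}$.

The columns of $M_1$ and the vector $Rr_0$ have norm at most $R^2$. By Cramer's rule and Hadamard's inequality, each entry of $z$ has numerator and denominator at most $R^{2m}$ in modulus. Rational reconstruction therefore recovers each of the $m$ entries in $m\beta^{O(1)}$ bit operations. ∎

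The products in Lemma 2.1 must be exact. A fast routine whose rounding errors depend on the vector would not suffice. We need one fixed matrix that is close to $G$ and can be applied quickly without error.

## III. The boundary lifting method and its complexity analysis

We first specify the class of matrices. A *cube of side $s$* is a translate of $\{0,\dots,s-1\}^d$.

**Definition 3.1:** Let $w\ge1$ be an integer, and let a finite set $\Omega\subset\mathbb Z^d$ be divided into nonempty regions $\Omega_j$. Suppose that there are subsets $\Gamma_j\subseteq\Omega_j$, integers $n_j\ge w$ and numbers $P_j$ such that

(i) $\Omega_j$ lies in a cube of side $n_j$;

(ii) if $x\in\Omega_j\setminus\Gamma_j$, $y\in\mathbb Z^d$ and $|y-x|\le w$, then $y\in\Omega_j$;

(iii) for each integer $s\in[w,n_j]$, at most $P_j/s^{d-1}$ cubes of side $s$ suffice to cover $\Gamma_j$.

We call $\Gamma=\bigcup_j\Gamma_j$ the *boundary* and $P=\sum_jP_j$ its *size*. A matrix $A\in\mathbb R^{\Omega\times\Omega}$ is *piecewise Toeplitz* if there are stencils $a_j$, supported in $\{v:|v|\le w\}$, such that

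(iv) $A_{xy}=a_j(x-y)$ for all $x\in\Omega_j\setminus\Gamma_j$ and $y\in\Omega$;

(v) $A_{xy}=0$ for $|x-y|>w$, unless both $x$ and $y$ lie in $\Gamma$.

Thus the rows indexed by $\Gamma$ are arbitrary, subject to (v). Each $\Gamma_j$ is nonempty by (ii). Taking $s=n_j$ and $s=w$ in (iii) gives

$$n_j^{d-1}\le P_j,\qquad \#\Omega\le\sum_jn_j^d\le P^2,\qquad\#\Gamma\le wP.\tag{8}$$

If $A$ has $b$-bit entries, we say that it has *boundary cost* $\tau$ when the block of rows indexed by $\Gamma$, and its transpose, can be applied exactly to $\beta$-bit vectors in $\tau(b+\beta)^{O(1)}$ bit operations. The number of nonzero entries in those rows is always an admissible $\tau$. In particular, $\tau=O(w^{d+1}P)$ if $A$ has no entries outside the band.

The analysis starts from the fact that few real frequencies are close to a complex zero of a symbol. The zero set need not be smooth.

**Lemma 3.2:** Let $q(\zeta)=\sum_{|v|\le w}c_ve^{-iv\cdot\zeta}$ be not identically zero, and let $Z\subset\mathbb C^d$ be its zero set. For every $\rho>0$, the set

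$$U=\{\xi\in[0,2\pi)^d:\operatorname{dist}(\xi,Z)\le\rho\}$$

has volume $O(w\rho)$, where distance is measured in the maximum norm.

**Proof.** Let $\sigma=\Delta\log|q|$, with the Laplacian taken on $\mathbb R^{2d}$. This is a nonnegative measure, periodic in the real directions. By the Poincaré–Lelong formula and Lelong's inequality [5, Ch. III], it gives mass at least $c_d\rho^{2d-2}$, with $c_d>0$, to each Euclidean ball of radius $\rho$ centered on $Z$.

For $\xi\in U$, the polydisc of radius $2\rho$ about $\xi$ contains such a ball. Integrating over $\xi$ and using periodicity gives

$$c_d\rho^{2d-2}\operatorname{vol}U\le(4\rho)^d\sigma(S),\qquad S=[0,2\pi)^d+i[-2\rho,2\rho]^d.\tag{9}$$

To bound $\sigma(S)$, consider the Ronkin function

$$\mathcal R(y)=\int_{[0,2\pi)^d}\log|q(\xi+iy)|\,d\xi.$$

For a nonzero Laurent polynomial with exponents in $[-w,w]$, Jensen's formula shows that the mean of its log-modulus on $|z|=e^t$ is $w$-Lipschitz in $t$. Applying this in one coordinate at a time gives $|\mathcal R(y)-\mathcal R(0)|=O(w|y|)$.

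Fix a smooth function $\chi\ge0$ that equals $1$ on $[-2,2]^d$ and is supported in $[-3,3]^d$. Since $\int\Delta\chi=0$, integration by parts over one period gives

$$\sigma(S)\le\int\chi(y/\rho)\,d\sigma=\rho^{-2}\int(\Delta\chi)(y/\rho)\,[\mathcal R(y)-\mathcal R(0)]\,dy=O(w\rho^{d-1}).$$

Substitution in (9) proves the lemma. ∎

Now let $\ell$ be a power of two and $\mathbb T=(\mathbb Z/\ell\mathbb Z)^d$, represented by $\{0,\dots,\ell-1\}^d$. For $s=1,2,4,\dots,\ell$, tile $\mathbb T$ by the aligned cubes of side $s$, called *$s$-boxes*. For $\Sigma\subseteq\mathbb T$, let $N_s$ be the number of $s$-boxes that meet $\Sigma$, and put

$$W(\Sigma)=\max_s\ N_s\,s^{d-1}\min(s,w).$$

Note that $\#\Sigma\le W(\Sigma)\le\ell^d$.

**Theorem 3.3:** Let $q(\xi)=\sum_{|v|\le w}c_ve^{-iv\cdot\xi}$ have real $b$-bit coefficients $c_v=c_{-v}$, and let $q\ge2^{-b}$ on $\mathbb R^d$. Let $2w<\ell\le2^b$, and let $C$ be the circulant matrix on $\mathbb T$ with symbol $q$. Let $G$ be the principal submatrix of $C^{-1}$ indexed by $\Sigma$. Then there is a real matrix $\tilde G$ with $O(b^2)$-bit entries such that

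(i) $\|\tilde G-G\|\le2^{-b}$;

(ii) after a setup of $\ell^db^{O(1)}$ bit operations, $\tilde Gu$ can be computed exactly in $W(\Sigma)(b+\beta)^{O(1)}$ bit operations for every $\beta$-bit vector $u$.

**Proof.** Let $k$ be a sufficiently large even constant multiple of $b$. Call a quantity *negligible* if its modulus is at most $2^{O(b)}k^{O(1)}2^{-k/2}$, with constants independent of $k$. Since $\#\Sigma\le2^{db}$, part (i) follows once all entries of $\tilde G-G$ are negligible.

Write $\hat u(\xi)=\sum_{x\in\mathbb T}u(x)e^{-i\xi\cdot x}$ for $\xi\in(2\pi/\ell)\mathbb Z^d$. Then $(C^{-1})_{xy}=\gamma(x-y)$, where $\hat\gamma=1/q$ and $|\gamma(x)|\le2^b$.

*Step 1: splitting the kernel by scale.* For $s=1,2,4,\dots,\ell$, define

$$\theta_s(x)=\Bigl|(s/\ell)^d\sum_{v\in\{0,\dots,\ell/s-1\}^d}e^{2\pi iv\cdot x/\ell}\Bigr|^{2k},\qquad\psi_s=(1-\theta_s)^k,$$

and put $\psi_{1/2}=1$. These functions take values in $[0,1]$, and $\psi_\ell=0$. Hence

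$$\gamma=\sum_s\gamma_s,\qquad\gamma_s=(\psi_{s/2}-\psi_s)\gamma.$$

If $|x|\ge s$, summing the geometric series in the largest coordinate bounds the normalized sum by $s/(2|x|)\le1/2$. Thus $\theta_s(x)\le4^{-k}$, and both $\psi_s(x)$ and $\psi_{s/2}(x)$ lie in $[1-k4^{-k},1]$. Therefore

$$\gamma_s(x)\ \text{is negligible for}\ |x|\ge s.\tag{10}$$

*Step 2: localization in frequency.* Put $\rho_s=16\pi k^2/s$. We claim that

$$w\rho_s\le1\ \text{ and }\ \operatorname{dist}(\xi,Z)>2\rho_s\quad\Longrightarrow\quad|\hat\gamma_s(\xi)|\le2^{O(b)-k}.\tag{11}$$

On the polydisc of radius $2\rho_s$ about $\xi$, we have $0<|q|\le q_*$, where $q_*=e^{2d}\sum_v|c_v|=2^{O(b)}$. The function $\log(q_*/|q|)$ is nonnegative there, and harmonic on each complex line through $\xi$. By Harnack's inequality, on the polydisc of radius $\rho_s$ it is at most three times its value at $\xi$. On that smaller polydisc, therefore,

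$$|1/q|\le q_*^2/q(\xi)^3\le2^{O(b)}.$$

The hypothesis forces $s\ge2$. Each of $\theta_s$ and $\theta_{s/2}$ is a convex combination of characters $e^{i\eta\cdot x}$ with $|\eta|\le\eta_*:=4\pi k/s$. Hence the transforms of $\psi_s\gamma$ and $\psi_{s/2}\gamma$ are convex combinations of $k$-fold differences of $1/q$. Each difference has the form $F(\zeta)\mapsto F(\zeta)-F(\zeta-\eta)$.

Suppose that $F$ is holomorphic and bounded by $F_*$ on a polydisc of radius $r+4\eta_*$. Schwarz's lemma, applied to $F(\zeta)-F(\zeta-t\eta)$ on $|t|\le4$, bounds the difference by $F_*/2$ on the concentric polydisc of radius $r$. Since $4k\eta_*=\rho_s$, we can use this $k$ times, which proves (11).

*Step 3: selecting the frequencies.* Put $s'=\min(4s,\ell)$, and let $\Lambda_s$ be the grid $(2\pi/s')\mathbb Z^d$ modulo $2\pi$. For $s\ge2$ and $\xi\in\Lambda_s$, fix a nearest point $\xi^-\in\Lambda_{s/2}$. Then $|\xi-\xi^-|\le2\pi/s$.

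Compute all values $\hat\gamma_s(\xi)$ to within $2^{-k}$ by FFTs. Call $\xi\in\Lambda_s$ *significant* if the computed value exceeds $2^{-k/2}$ in modulus. Working down from $s=\ell$, let $\Xi_s$ consist of the significant points of $\Lambda_s$ and the points $\xi^-$ with $\xi\in\Xi_{2s}$, where $\Xi_{2\ell}=\emptyset$.

If $w\rho_s\le1$, every point of $\Xi_s$ is within $2\rho_s$ of $Z$. For significant points this follows from (11), because $k$ is a large multiple of $b$. For the others it follows by induction, since $2\rho_{2s}+\pi/s\le2\rho_s$.

The grid cells centered at these points are disjoint. Each has volume at least $(\pi/2s)^d$ and lies within $3\rho_s$ of $Z$. Lemma 3.2 therefore gives $\#\Xi_s=O(w\rho_ss^d)$. The trivial bound $\#\Xi_s\le(4s)^d$ gives the same estimate when $w\rho_s>1$. Combining the two bounds,

$$\#\Xi_s=O\bigl(k^2s^{d-1}\min(s,w)\bigr),\qquad N_s\,\#\Xi_s=O\bigl(k^2W(\Sigma)\bigr).\tag{12}$$

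*Step 4: a sparse formula at each scale.* Write $X\sim Y$ if the $s$-boxes $X$ and $Y$ are equal or adjacent on the torus, including diagonally. Let $x\in X$ and $y\in Y$. If $X\not\sim Y$, then $|x-y|>s$, and (10) applies.

If $X\sim Y$, then $|x-y|<2s$. The aliasing formula gives

$$(s')^{-d}\sum_{\xi\in\Lambda_s}\hat\gamma_s(\xi)e^{i\xi\cdot(x-y)}=\sum_{v\in s'\mathbb T}\gamma_s(x-y+v),$$

where $s'\mathbb T$ is the subgroup of multiples of $s'$. Every nonzero $v$ in it has $|v|\ge4s$, so its term is negligible by (10). The terms on the left with $\xi\notin\Xi_s$ are also negligible. In both cases, up to a negligible error,

$$\gamma_s(x-y)\approx\mathbf 1_{X\sim Y}\,(s')^{-d}\sum_{\xi\in\Xi_s}\hat\gamma_s(\xi)e^{i\xi\cdot(x-y)}.\tag{13}$$

Define a matrix $F_s$ with columns indexed by $x\in\Sigma$. Its rows are indexed by triples $(X,\xi,\alpha)$, where $X$ is an $s$-box meeting $\Sigma$, $\xi\in\Xi_s$, and $\alpha$ is a multi-index of total degree less than $k$. With $x_X$ the center of $X$, its entries are

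$$(F_s)_{(X,\xi,\alpha),x}=\mathbf 1_{x\in X}\,e^{-i\xi\cdot x}\Bigl(\frac{x-x_X}{s}\Bigr)^\alpha.$$

By (12), it has $O(k^{d+2}W(\Sigma))$ rows. Let $H_s$ have the entry $(s')^{-d}\hat\gamma_s(\xi)$ in position $((X,\xi,0),(Y,\xi,0))$ when $X\sim Y$, and zeros elsewhere. It has at most $3^d$ nonzero entries per row, each of modulus at most $2^{O(b)}$. By (13),

$$G-\sum_sF_s^*H_sF_s\quad\text{has negligible entries.}\tag{14}$$

*Step 5: factoring $F_s$.* The matrix $F_1$ has at most one nonzero entry per row. Let $s\ge2$, and let $X'\subset X$ be an $(s/2)$-box meeting $\Sigma$. For $x\in X'$, put $z=(x-x_{X'})/(s/2)$. Then $|z|\le1/2$, and

$$(x-x_X)/s=z/2+\varsigma$$

for a fixed $\varsigma\in\{\pm1/4\}^d$. Choose $\eta\equiv\xi-\xi^-$ with $|\eta|\le2\pi/s$. On $X'$, the row $(X,\xi,\alpha)$ equals $e^{-i\xi^-\cdot x}\varphi(z)$, where

$$\varphi(z)=e^{-i\eta\cdot x_{X'}}\,e^{-i(s/2)\eta\cdot z}\,(z/2+\varsigma)^\alpha.$$

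The moduli of the Taylor coefficients of $\varphi$ sum to at most $e^{\pi d}$. Dropping the terms of degree at least $k$ therefore causes an error of at most $e^{\pi d}2^{-k}$. The remaining terms form a combination of the rows $(X',\xi^-,\alpha')$ of $F_{s/2}$. These rows exist because $\xi^-\in\Xi_{s/2}$.

We obtain a matrix $V_s$ with at most $2^dk^d$ nonzero entries per row and absolute row sums at most $2^de^{\pi d}$, such that $F_s-V_sF_{s/2}$ has entries $O(2^{-k})$. Multiplication by $V_s$ increases the largest entry of a matrix by at most a constant factor, and there are at most $b$ such factors. Hence

$$F_s-V_sV_{s/2}\cdots V_2F_1$$

has negligible entries.

*Step 6: rounding the factors once.* Replace the real and imaginary parts of the nonzero entries of $F_1$, $V_s$ and $H_s$ by multiples of $2^{-k}$, with errors $O(2^{-k})$. Denote the results by tildes, and define

$$\tilde F_s=\tilde V_s\cdots\tilde V_2\tilde F_1,\qquad\tilde G=\operatorname{Re}\sum_s\tilde F_s^*\tilde H_s\tilde F_s.\tag{15}$$

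The absolute row sums of $\tilde V_s-V_s$ are $O(k^d2^{-k})$. The argument of Step 5 thus shows that $\tilde F_s-F_s$ has negligible entries. All dimensions are at most $2^{O(b)}k^{O(1)}$, and $G$ is real. So (14) proves (i).

The factors in (15) have $W(\Sigma)b^{O(1)}$ nonzero entries in total. Each of the $O(b)$ products has $O(b)$ factors with $O(k)$-bit entries. Hence $\tilde G$ has $O(b^2)$-bit entries, and applying the factors to a $\beta$-bit vector without rounding involves only $O(b^2+\beta)$-bit numbers.

The setup consists of $O(b)$ FFTs, the selection of the sets $\Xi_s$, and the evaluation of the functions $\psi_s$ and the entries of the factors. Each value costs $b^{O(1)}$ bit operations. This proves (ii). ∎

We can now prove the main result. To include discrete gradients, we allow $L$ to be a stack of a bounded number of square blocks.

**Theorem 3.4:** Let $A$ and the blocks of $L$ be piecewise Toeplitz for a common partition of width $w$ and boundary size $P\le2^b$, with boundary cost at most $\tau$. Let the pixel coordinates, the stencils, $\mu$, and the entries of $A$, $L$ and $g$ be $b$-bit numbers. Assume that

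$$B=A^TA+\mu^2L^TL\succeq2^{-b}I.$$

Then a deterministic algorithm computes $\tilde f$ with $\|\tilde f-f\|\le2^{-b}\|f\|$, where $f$ solves (3), in

$$wP\,(wP+\tau)\,b^{O(1)}$$

bit operations.

**Proof.** Compute $h=A^Tg$ exactly, and return zero if $h=0$. Otherwise $\|h\|\ge2^{-2b}$ and $\|B\|\le2^{O(b)}$, so $\|f\|\ge2^{-O(b)}$.

Put $\delta=2^{-2b-1}$ and $f_\delta=(B+\delta I)^{-1}h$. Then

$$\|f_\delta-f\|=\|\delta(B+\delta I)^{-1}f\|\le2^{-b-1}\|f\|.$$

It suffices to approximate $f_\delta$ with absolute error $2^{-cb}$, for a large enough constant $c$.

*Step 1: reduction to the boundary.* Choose a power of two $\ell_j\in(4n_j,8n_j]$. Embed $\Omega_j$, by reduction modulo $\ell_j$, in its own torus $\mathbb T_j$ of side $\ell_j$. Let $C_j$ be the circulant on $\mathbb T_j$ with symbol

$$q_j=|\hat a_j|^2+\mu^2\sum_\nu|\hat l_{j\nu}|^2+\delta,$$

where $l_{j\nu}$ are the stencils of the blocks of $L$. This symbol has width $2w$ and is at least $\delta$.

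On the disjoint union of the tori, put $C=\bigoplus_jC_j$. Let $K$ be the direct sum of $B+\delta I$ on $\Omega$ and the principal submatrix of $C$ on the complement of $\Omega$. Then $K,C\succeq\delta I$. If $h$ is extended by zero, $K^{-1}h$ is $f_\delta$ extended by zero.

Let $\Sigma_j\subseteq\mathbb T_j$ be the set of points within $2w$ of $\Gamma_j$, and let $\Sigma=\bigcup_j\Sigma_j$. We check that row $x$ of $K-C$ vanishes for $x\in\mathbb T_j\setminus\Sigma_j$.

(a) Suppose that $x\in\Omega_j$. By (v), $A_{zx}\ne0$ implies $|z-x|\le w$. Every $z$ with $|z-x|\le w$ lies in $\Omega_j$ by (ii), and lies outside $\Gamma_j$ because $x\notin\Sigma_j$. Applying (ii) to these points shows that the whole $2w$-neighborhood of $x$ lies in $\Omega_j$. By (iv),

$$(A^TA)_{xy}=\sum_{z\in\mathbb Z^d}a_j(z-x)a_j(z-y).$$

The same holds for the blocks of $L$. Thus the rows of $K$ and $C$ agree.

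(b) Suppose that $x\notin\Omega_j$. A point of $\Omega_j$ nearest to $x$ has a neighbor outside $\Omega_j$, so it belongs to $\Gamma_j$ by (ii). Hence $x$ is farther than $2w$ from $\Omega_j$. Row $x$ of $C$ then has no entry in $\Omega$, and it equals row $x$ of $K$.

Since $K-C$ is symmetric, it follows that $K=C+JDJ^T$, where $J$ selects $\Sigma$ and $D=J^T(K-C)J$. Therefore (5) applies, and $G$ is block diagonal with one block for each torus. Put $M=I+DG$. By (6),

$$\|M^{-1}\|\le1+\|D\|/\delta\le2^{O(b)}.\tag{16}$$

*Step 2: the size of $\Sigma$.* We bound the box counts of $\Sigma_j$ in three ranges.

- For $w\le s\le n_j$, at most $P_j/s^{d-1}$ cubes of side $5s$ cover $\Sigma_j$. Hence $N_s=O(P_j/s^{d-1})$.
- For $s>n_j$, we have $N_s\le8^d$ and $s\le8n_j$. The same estimate follows from (8).
- For $s<w$, the cover at scale $w$ gives $N_ss^d=O(wP_j)$.

Thus $W(\Sigma_j)=O(wP_j)$, also when $W$ is defined with width $2w$. In particular, $m=\#\Sigma=O(wP)$.

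*Step 3: exact products.* The set of points within $O(w)$ of $\Gamma_j$ is covered by $O(P_j/w^{d-1})$ cubes of side $w$. A vector supported there can be convolved exactly with a stencil of width $O(w)$, one cube at a time. For $\beta$-bit entries this costs $wP_j(b+\beta)^{O(1)}$ bit operations.

A product with $D$ requires a bounded number of such convolutions in each region, restrictions to subsets, and products with the boundary rows of $A$ and $L$ and their transposes. All intermediate vectors remain within $O(w)$ of the boundary. So $D$, which has $O(b)$-bit entries, can be applied exactly in $(wP+\tau)(b+\beta)^{O(1)}$ bit operations.

Let $b'$ be a large constant multiple of $b$. Apply Theorem 3.3 on each torus with precision $b'$, and let $\tilde G$ be the direct sum of the resulting matrices. Then

$$\tilde M=I+D\tilde G$$

has $O(b^2)$-bit entries and can be applied exactly within the same bound. Moreover, $\|\tilde M-M\|\le2^{O(b)-b'}$. By (16), $\|\tilde M^{-1}\|\le2\|M^{-1}\|$ when $b'/b$ is large enough.

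*Step 4: solution and error.* Compute $r=DJ^TC^{-1}h$ by FFTs to within $2^{-b'}$. Apply Lemma 2.1 to $\tilde M$ and this approximation, with $b'\le\beta=O(b^2)$. By (16), its output satisfies

$$\|\tilde y-M^{-1}r\|\le2^{O(b)-b'}.$$

Finally, evaluate $C^{-1}(h-J\tilde y)$ by FFTs to within $2^{-b'}$, and restrict it to $\Omega$. By (5), the result is within $2^{O(b)-b'}$ of $f_\delta$. The constants in these error exponents do not depend on $b'$, so a large enough $b'=O(b)$ gives the required accuracy.

By (8), the setup and the FFTs cost $(w^2P^2+\tau)b^{O(1)}$. Lemma 2.1 costs $[m(wP+\tau)+m^2]b^{O(1)}$. Since $m=O(wP)$, the theorem follows. ∎

**Remark 3.5:** For an $n\times n$ image with fixed $w$ and $P,\tau=O(n)$, the bound is optimal up to the factor $b^{O(1)}$, since the output has $n^2$ entries. In three dimensions, Definition 3.1 permits the identity inside a cube and an arbitrary sparse matrix on its surface. Lowering the exponent $2$ of $P$ there would give a subquadratic solver for all polynomially conditioned sparse systems.

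The proof yields the following procedure.

**Algorithm 3.1: the boundary lifting method**

1. Compute $h=A^Tg$. Form the tori, the symbols $q_j$ and the sets $\Sigma_j$.
2. On each torus, select the frequencies $\Xi_s$ and store the rounded factors in (15).
3. Approximate $r=DJ^TC^{-1}h$ by FFTs.
4. Run $4m+1$ steps of (7) for $\tilde M=I+D\tilde G$.
5. Recover $\tilde y$ by rational reconstruction and rounding.
6. Return the restriction of $C^{-1}(h-J\tilde y)$ to $\Omega$.

The products in Step 4 never touch the interior of the image. The number of steps depends only on the size of the boundary. The parameter $\mu$ enters the cost bound only through the word length.

## IV. Examples

The following are consequences of Theorem 3.4; no numerical experiments are reported. In each example the data are $b$-bit numbers and $b\ge\log_2(8n)$. We replace $b$ by a constant multiple when necessary.

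**Example 4.1 (The classical boundary conditions):** Let $\Omega=\{0,\dots,n-1\}^2$, $w<n$, $L=I$ and $\mu\ge2^{-b}$. Take any PSF, with zero, periodic, reflective or anti-reflective BCs. Use one region, and let $\Gamma$ be its outer frame of thickness $w$. For $w\le s\le n$, at most $4\lceil n/s\rceil\le8n/s$ squares of side $s$ cover $\Gamma$. Thus $P=8n$.

To apply the boundary rows, extend the image by the BCs and convolve along the frame. Each exterior pixel is a combination of at most four interior pixels, so $\tau=O(wn)$. Since $B\succeq\mu^2I$, the cost of solving (3) is

$$w^2n^2b^{O(1)}.$$

This is nearly linear in the number of entries in the band of $A$. The bound covers the defocus and motion blurs of [4] under all four BCs. It also covers the inner systems of the SRHSS method with $b$-bit shift $c\ge2^{-b}$: the proof uses $\mu$ only through $\mu^2$ and works for any $O(b)$-bit right-hand side $h$.

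**Example 4.2 (Irregular domains, masks and piecewise constant blur):** Fix $w$. Divide a bounded plane domain into $O(n)$ connected regions, each enclosed by a bounded number of closed curves. Suppose that their perimeters $\lambda_j$ sum to $O(n)$. Let $\Omega_j$ be the pixels of region $j$, and let $\Gamma_j$ be those within $w$ of its boundary.

Cutting the curves into arcs of length $s\ge w$ covers $\Gamma_j$ by $O(\lambda_j/s+1)$ squares of side $s$. We may take $n_j=O(\lambda_j+w)$, so $P_j=O(\lambda_j+w)$ and $P=O(n)$.

Each region may have its own PSF, as in the piecewise constant model of [20]. A region of missing data has the zero stencil. The rows near the boundaries and interfaces may be arbitrary within the band, so that $\tau=O(n)$. For $L=I$ and $\mu\ge2^{-b}$, the cost is $n^2b^{O(1)}$. The same holds for a discrete gradient or Laplacian $L$ whenever $B\succeq2^{-b}I$.

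**Example 4.3 (Nonsymmetric and indefinite systems):** Taking $\mu=0$ solves $Af=g$ for any piecewise Toeplitz matrix with $\|A^{-1}\|\le2^b$. On the domains of Example 4.2, with fixed bandwidth, the cost is $n^2b^{O(1)}$. This includes the five-point Helmholtz equation with piecewise constant real wave number and real local BCs, at any frequency. Proximity to a resonance enters only through $\log\|A^{-1}\|$.

On a three-dimensional cube or ball of diameter $n$, with fixed bandwidth, we have $P,\tau=O(n^2)$. The cost is then $N^{4/3}b^{O(1)}$, where $N=n^3$.

**Example 4.4 (Choice of the regularization parameter):** For $L=I$, generalized cross-validation, which is used in [4], minimizes

$$\mathrm{GCV}(\mu)=\frac{\|S_\mu g\|^2}{(\operatorname{tr}S_\mu)^2},\qquad S_\mu=I-A(A^TA+\mu^2I)^{-1}A^T.$$

Fix $\varepsilon>0$. Since $S_\mu=\mu^2(AA^T+\mu^2I)^{-1}$, multiplying $\mu$ by $t\ge1$ multiplies each eigenvalue of $S_\mu$ by a factor in $[1,t^2]$. Hence it changes GCV by a factor of at most $t^4$, and a grid of $O(b)$ values suffices on $[2^{-b},1]$.

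For a random sign vector $z$, Hutchinson's estimator $z^TS_\mu z$ [12] has mean $\operatorname{tr}S_\mu$ and variance at most $2(\operatorname{tr}S_\mu)^2$. A median of means of $O(b)$ samples gives any fixed relative accuracy, simultaneously at all grid values, with failure probability at most $2^{-b}$.

Each product with $S_\mu$ takes one solve, and $O(b)$ bits suffice because $S_\mu\succeq2^{-O(b)}I$. Thus $O(b^2)$ solves find, with probability at least $1-2^{-b}$, a parameter whose GCV value is within a factor $1+\varepsilon$ of the minimum on $[2^{-b},1]$. The bounds of Examples 4.1 and 4.2 for $L=I$ therefore also cover this choice of $\mu$.

## V. Conclusion

For blurs of fixed width on planar domains with boundary size $O(n)$ and local boundary conditions, the standard-form Tikhonov problem with $b$-bit data and $\mu\ge2^{-b}$ can be solved to $b$ bits in $n^2(b+\log n)^{O(1)}$ bit operations. Neither periodicity nor symmetry of the PSF is needed. The reason is that, at spatial scale $s$, the Green's function is carried by only $ws\,b^{O(1)}$ of the roughly $s^2$ available frequencies. This makes each boundary product cheap, and exact lifting needs only a number of products proportional to the boundary length.

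The method as given is not a practical solver, because the power of $b$ is large. Its cost also grows quadratically with the PSF width under the classical BCs. Smoothly varying blurs and widely scattered missing pixels have large boundary size, so the theorem does not give nearly linear cost for them. Treating these cases and finding a floating-point version remain open.
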